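# Data-Driven Control from Noisy Data with Output Equivalence to Regular Stochastic MPC: A Sharp Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven predictive control can reproduce stochastic MPC (SMPC) when the offline data are noise-free. We determine how long an equivalence can last when the data are $T$ noisy samples. The plant is linear and Gaussian, with a smooth finite-dimensional parameterization. The benchmark is a model-based controller satisfying moment, smoothness and ergodicity conditions, which we verify for classes of affine and piecewise-affine SMPC laws. Equivalence means that, as $T\to\infty$, the law of the whole output trajectory approaches the benchmark's in total variation, while the input mismatch vanishes on average.

The answer depends on a matrix $\Delta$, the difference of two Fisher information rates. If $\Delta\succ0$, a new adaptive controller is equivalent over the infinite horizon. If $\Delta$ has a negative eigenvalue, this controller, started from an efficient estimate, is equivalent for $cT$ steps for any $c$ below an explicit constant $c^*$. No controller exceeds $c^*$ outside a null set of plants. In a first-order example with an active chance constraint, an unknown pole permits equivalence forever, whereas an unknown noise level limits it to about $1.58\,T$ steps.

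## I. Introduction

Stochastic model predictive control (SMPC) computes feedback from a model of the dynamics and the noise. Data-driven predictive control replaces that model with recorded trajectories. The strongest justification for the replacement is an equivalence theorem, since the data-driven loop then inherits the properties of the model-based loop.

Such theorems are known for deterministic systems [2]. Li, Simpson-Porco and Smith [1] obtained one for systems with process and measurement noise. Their result requires noise-free offline data and correctly specified noise variances, and they leave the analysis of noisy data to future work.

Noisy data do not determine the model, so we cannot expect to reproduce the model-based inputs exactly. The outputs are random in any case, however, and we can ask to reproduce the *law of the entire output trajectory*. Every probabilistic statement about the outputs would then transfer, including joint chance constraints, exit times and temporal specifications. This paper determines for how long that is possible.

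*Related Work:* The equivalence in [3] uses recorded disturbances. Methods for noisy data add constraint tightening [4] or confidence bounds on the predictor [5]. Another line of work compares costs. It includes upper bounds for certainty equivalence [6], information-theoretic lower bounds [7], [8], and regret rates for adaptive control, without constraints [9], [10] and with chance constraints [11]. Self-tuning theory asks whether the adaptive loop attains the ideal performance in the limit [12], [13]. These criteria do not control the distance between trajectory laws, because small per-step errors can accumulate into conclusive statistical evidence. To our knowledge, the horizon over which those laws can agree has not been characterized.

Several of our tools are classical. For minimum-variance benchmarks, our recursion is essentially the self-tuning regulator [12], and its effect resembles the independence of recursive residuals [14]. The general recursion is motivated by conditional likelihood [15]. Its analysis uses a change of measure in the manner of asymptotic coupling [16]. The converse combines Hellinger processes [17], Bahadur's translation argument [18] and merging of measures [19].

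*Contributions:* We consider linear Gaussian plants and regular benchmarks (Assumption 1), with standard offline asymptotics (Assumption 4).

1. We show that freezing an offline estimate gives no equivalence on any horizon proportional to $T$, unless the benchmark is insensitive to the model.
2. We construct a controller that is equivalent on the infinite horizon when $\Delta\succ0$, and in general for $cT$ steps whenever $c<c^*$. Under a coupling, its outputs are *identical* to the benchmark's throughout, with probability tending to one.
3. We prove that $c^*$ cannot be exceeded outside a null set of plants. For almost every plant with $c^*<\infty$, any controller whose input mismatch vanishes on average has an infinite-horizon output law singular to the benchmark's.

*Organization:* Section II states the problem. Section III presents the controller and the theorems, Section IV works out an example, and Section V concludes. The longer proofs are in the appendices.

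*Notation:* We write $y_{[0,t)}$ for $(y_0,\dots,y_{t-1})$, $|\cdot|$ for the Euclidean or induced norm, and $\|v\|_M^2=v^{\mathsf T}Mv$. The derivative in direction $h$ is $\partial_h$. The total variation distance between two laws, restricted to times $t<H\le\infty$, is $\|\cdot-\cdot\|_H\in[0,1]$. Constants $\mathsf C$ do not depend on $t$ or $T$.

## II. Problem Statement

Consider a linear system in innovations form,

$$\hat x_{t+1}=A\hat x_t+Bu_t+Le_t,\qquad y_t=C\hat x_t+Du_t+e_t,\qquad \hat x_0=0,\tag{1}$$

with $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$ and i.i.d. $e_t\sim\mathcal N(0,S)$. We assume that $S\succ0$ and that $\bar A:=A-LC$ is Schur stable, and we put $\bar B:=B-LD$. The system of [1], with zero initial mean and steady-state initial variance, has exactly this input-output law. There $\hat x_t$ is the prior Kalman estimate.

The matrices $A,B,C,D,L,S$ are known, twice continuously differentiable functions of an unknown parameter $\theta$ in an open set $\Theta\subset\mathbb R^d$. We write $\vartheta$ for a candidate model. A quantity without an argument is evaluated at $\theta$. Eliminating the state gives

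$$y_t=\sum_{j=0}^t\big(G_ju_{t-j}+F_jy_{t-j}\big)+e_t,\tag{2}$$

where $G_0=D$, $F_0=0$, and $G_j=C\bar A^{j-1}\bar B$, $F_j=C\bar A^{j-1}L$ for $j\ge1$. Near $\theta$, these coefficients and their first two derivatives are bounded by $\mathsf C\lambda^j$ for some $\lambda<1$.

### A. The Model-Based Benchmark

A benchmark is a sequence of Borel maps $\pi_t(\vartheta)=\pi_t(\vartheta;y_{[0,t)})$. The value $\pi_t(\vartheta)$ is the input produced by the controller designed for $\vartheta$ when it is fed the outputs $y_{[0,t)}$. Define

$$m_t(\vartheta):=\sum_{j=0}^t\big(G_j(\vartheta)\pi_{t-j}(\vartheta)+F_j(\vartheta)y_{t-j}\big).$$

With the true model, the benchmark loop obeys $y_t=m_t(\theta)+e_t$. Let $\mathbb Q_\theta$ be its output law.

Let $\dot\pi_t(\vartheta)\in\mathbb R^{m\times d}$ be a Borel choice of derivative of $\pi_t(\vartheta)$. It need only satisfy Assumption 1 below, so kinks are allowed. Define

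$$\Psi_t(\vartheta)h:=\sum_{j=0}^t\big(\partial_hG_j(\vartheta)\,\pi_{t-j}(\vartheta)+\partial_hF_j(\vartheta)\,y_{t-j}\big),\qquad \Gamma_t(\vartheta):=\sum_{j=0}^tG_j(\vartheta)\dot\pi_{t-j}(\vartheta),$$

and $M_t:=\Psi_t+\Gamma_t$. Thus $\Psi_t$ is the sensitivity of the predicted output to the plant, and $\Gamma_t$ is its sensitivity to the model inside the controller.

**Assumption 1 (Regular Benchmark at $\theta$).** There are $\delta_0>0$, $\alpha\in(0,1]$ and functions $Z_t\ge1$, $\omega_t(\delta)\ge0$ of $y_{[0,t)}$ with the following properties.

(a) Whenever $|\vartheta-\theta|\le\delta\le\delta_0$,

$$|y_{t-1}|,\ |\pi_t(\vartheta)|,\ |\dot\pi_t(\vartheta)|\le Z_t,\qquad |\pi_t(\vartheta)-\pi_t|\le\delta Z_t,$$
$$|\dot\pi_t(\vartheta)-\dot\pi_t|\le\omega_t(\delta),\qquad |\pi_t(\vartheta)-\pi_t-\dot\pi_t\cdot(\vartheta-\theta)|\le\delta\,\omega_t(\delta).$$

(b) Under $\mathbb Q_\theta$, $\sup_t\mathbb EZ_t^k<\infty$ for all $k$, and $\sup_t\mathbb E\,\omega_t(\delta)^2\le\mathsf C\delta^\alpha$.

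(c) Under $\mathbb Q_\theta$, the time averages of $[\Psi_t,\Gamma_t]^{\mathsf T}S^{-1}[\Psi_t,\Gamma_t]$ converge almost surely to a constant matrix.

Output-feedback SMPC laws commonly have the form

$$\pi_t(\vartheta)=\kappa_t(\vartheta,\hat x_t(\vartheta)),\qquad \hat x_{t+1}(\vartheta)=\bar A(\vartheta)\hat x_t(\vartheta)+\bar B(\vartheta)\pi_t(\vartheta)+L(\vartheta)y_t,\tag{3}$$

with $\hat x_0(\vartheta)=0$.

**Proposition 2 (Regular SMPC Laws).** *The law (3) satisfies Assumption 1 in each of the following cases, where all coefficients are twice continuously differentiable in $\vartheta$.*

*(i) $\kappa_t=K(\vartheta)x+k_t(\vartheta)$ with $k_t$ periodic in $t$, and both $A+BK$ and $\bar A+\bar BK$ are Schur stable.*

*(ii) $\kappa_t=\kappa$ is jointly continuous and equals $K_j(\vartheta)x+k_j(\vartheta)$, where $j$ is determined by the signs of finitely many functions $\ell_i(\vartheta,x)=g_i(\vartheta)^{\mathsf T}x+\ell_i(\vartheta,0)$. Moreover, at $\theta$:*

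- *$g_i^{\mathsf T}L\neq0$ and $\ell_i(\theta,0)\ne0$ for all $i$;*
- *the matrices $\bar A+\bar BK_j$ are strict contractions in a common norm;*
- *the closed-loop chain $\hat x_t$ is positive Harris recurrent, with bounded moments of all orders.*

*Proof.* See Appendix A. ∎

Case (i) includes the affine SMPC policy used in [1] around a constant or periodic chance-constrained plan that depends smoothly on the model. Case (ii) is the form taken by receding-horizon laws defined by nondegenerate quadratic programs [20]. With measured state ($L=I$, $C=A$, $D=B$), we have $\bar A=0$ and $\bar B=0$, so the contraction condition is automatic. The recurrence condition then holds, for example, when $A$ is stable and the inputs are bounded.

### B. Our Objective: Equivalence of Output Trajectories

An offline record of $T$ noisy samples is available. It is independent of the online noise, and its law depends measurably on $\theta$. A *data-driven controller* computes $u_t$ from this record, a private random seed and $y_{[0,t)}$, by measurable rules that may depend on $T$ but not on $\theta$.

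Let $\mathbb P_\theta$ be the joint law of the record, the seed and the outputs, and let $\mathbb P^y_\theta$ be its output marginal. The input mismatch is $\tilde u_t:=u_t-\pi_t(\theta)$.

**Definition 3 (Equivalence).** The controller is *equivalent* to the benchmark at $\theta$ over the horizon $H=H_T\le\infty$ if, as $T\to\infty$,

$$\|\mathbb P^y_\theta-\mathbb Q_\theta\|_H\to0,\qquad \sup_{t<H}\frac1{T+t}\sum_{s\le t}|\tilde u_s|^2\to0\ \text{ in }\mathbb P_\theta\text{-probability}.\tag{4}$$

## III. Data-Driven Control with Output Equivalence

### A. Use of Offline Data

**Assumption 4 (Offline Data at $\theta$).** There is a matrix $V=V(\theta)\succ0$ with the following properties.

(a) The record yields estimates $\hat\theta^{\rm d},\hat V,\hat S_0$ such that $\sqrt T(\hat\theta^{\rm d}-\theta)$ converges in law to $\mathcal N(0,V)$, while $\sqrt T(\hat V-V)$ and $\sqrt T(\hat S_0-S)$ are bounded in probability.

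(b) For every $h$, the Hellinger affinity $\operatorname{Aff}(P,P'):=\int\sqrt{dP\,dP'}$ between the laws of the record at $\theta$ and at $\theta+h/\sqrt T$ tends to $\exp(-h^{\mathsf T}V^{-1}h/8)$.

These are the usual asymptotics of maximum likelihood in an informative, identifiable experiment; see [21, Ch. 9] for the estimator. Part (b) says that $V^{-1}$ is the Fisher information per sample. Only the converse uses it.

### B. The Information Balance

Let $\mathcal I_{\rm io}$, $\mathcal I_{\rm o}$ and $\mathcal J$ be the limiting time averages under $\mathbb Q_\theta$ of $\Psi_t^{\mathsf T}S^{-1}\Psi_t$, $M_t^{\mathsf T}S^{-1}M_t$ and $\Gamma_t^{\mathsf T}S^{-1}\Gamma_t$, respectively. Define

$$\Delta:=\mathcal I_{\rm io}-\mathcal I_{\rm o},\qquad c^*:=\sup\{c\ge0:\ V^{-1}+c\Delta\succ0\}.\tag{5}$$

Then $c^*$ is finite exactly when $\Delta$ has a negative eigenvalue. In that case $c^*=1/\lambda_{\max}(-V^{1/2}\Delta V^{1/2})$.

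Apart from a common term due to $S(\theta)$, the matrix $\mathcal I_{\rm io}$ is the rate at which a controller learns $\theta$ from its inputs and outputs. The matrix $\mathcal I_{\rm o}$ is the rate at which the benchmark's outputs disclose $\theta$. The second can be the larger, because the benchmark acts on knowledge of the true model.

The usual use of noisy data, which freezes the estimate, fails on every horizon proportional to $T$.

**Proposition 5 (Frozen Estimates).** *Let Assumptions 1 and 4(a) hold, with $\mathcal J\ne0$. For every $c>0$, the controller $u_t=\pi_t(\hat\theta^{\rm d})$ is not equivalent at $\theta$ over $\lfloor cT\rfloor$.*

*Proof.* See Appendix B. ∎

### C. Online Control Algorithm

Fix $\rho>0$, and let $\zeta_{-1},\zeta_0,\dots$ be private i.i.d. $\mathcal N(0,I_d)$ vectors. Hats on $\Psi_t,\Gamma_t,M_t$ denote evaluation at $\hat\theta_t$ on the stored outputs.

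**Algorithm 1 (Output-Equivalent Control).** Set $\hat\theta_0=\hat\theta^{\rm d}+\sqrt{\rho/T}\,\zeta_{-1}$ and $\hat W_0=T(\hat V+\rho I)^{-1}$. For $t=0,1,\dots$:

1. Apply $u_t=\pi_t(\hat\theta_t)$, measure $y_t$, and set $\hat r_t=y_t-m_t(\hat\theta_t)$.
2. Update

$$\begin{aligned}\hat\theta_{t+1}&=\hat\theta_t-\hat W_t^{-1}\hat\Gamma_t^{\mathsf T}\hat S_t^{-1}\hat r_t+\sqrt\rho\,\hat W_t^{-1}\zeta_t,\\ \hat W_{t+1}&=\hat W_t+\hat\Psi_t^{\mathsf T}\hat S_t^{-1}\hat\Psi_t-\hat M_t^{\mathsf T}\hat S_t^{-1}\hat M_t-\rho I,\\ \hat S_{t+1}&=\hat S_t+(\hat r_t\hat r_t^{\mathsf T}-\hat S_t)/(T+t+1).\end{aligned}\tag{6}$$

If $\hat\theta_t\notin\Theta$, or if $\hat W_t$ or $\hat S_t$ is not positive definite, the algorithm aborts. It then freezes its variables and applies zero input.

The motivation is as follows. Suppose that the error $\hat\theta_t-\theta$ has variance $W_t^{-1}$ and is independent of past outputs. An observer who knows $\theta$ would estimate this error from the new output as $W_t^{-1}\Gamma_t^{\mathsf T}S^{-1}(y_t-m_t)$. The update (6) subtracts the computable version of that estimate, which restores independence to leading order. The precision $W_t$ then changes at average rate $\Delta-\rho I$.

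### D. Equivalence to the Benchmark

**Theorem 6 (Equivalence from Noisy Data).** *Let Assumptions 1 and 4(a) hold at $\theta$. Suppose that either*

*(a) $H=\infty$ and $\Delta\succ\rho I$, or*

*(b) $H=\lfloor cT\rfloor$ and $(V+\rho I)^{-1}+c(\Delta-\rho I)\succ0$.*

*Then Algorithm 1 is equivalent at $\theta$ over $H$. Moreover, for every $\epsilon>0$, the data-driven loop and the benchmark loop $(u^{\rm b},y^{\rm b})$ can be coupled so that, with probability tending to one,*

$$y_t=y^{\rm b}_t\quad\text{and}\quad|u_t-u^{\rm b}_t|\le(T+t)^{-1/2+\epsilon}\qquad\text{for all }t<H.$$

*Proof.* See Appendix C. ∎

For all sufficiently small $\rho$, condition (a) holds if $\Delta\succ0$, and condition (b) holds if $c<c^*$. The next theorem shows that these thresholds are sharp. A null set must be excluded, because a controller may guess one plant correctly.

**Theorem 7 (Limits of Equivalence).** *Fix any data-driven controller.*

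*(a) Let $c>0$. For Lebesgue-almost every $\theta$ at which Assumptions 1 and 4(b) hold and $c>c^*$, the controller is not equivalent over $\lfloor cT\rfloor$.*

*(b) Fix $T$, and suppose that the law of the record is continuous in $\theta$ in total variation. Consider those $\theta$ at which Assumption 1 holds, $\Delta$ has a negative eigenvalue, and $N^{-1}\sum_{t<N}|\tilde u_t|^2\to0$ in probability as $N\to\infty$. For almost every such $\theta$, the infinite-horizon laws $\mathbb P^y_\theta$ and $\mathbb Q_\theta$ are mutually singular.*

*(c) At parameters where $D$ is invertible and $A-BD^{-1}C$ is Schur stable, the input conditions can be dropped. In (a) the first limit in (4) fails, and (b) holds with no hypothesis on $\tilde u$.*

*Proof.* See Appendix D. ∎

Both regimes occur for standard designs.

**Corollary 6.1 (Inexpensive Control).** *Let $D$ be invertible and $A-BD^{-1}C$ Schur stable. Let the benchmark be unconstrained finite-horizon MPC with a Kalman filter, a periodic reference, and stage cost $\|y_t-y^{\rm ref}_t\|_Q^2+\|u_t\|_R^2$, where $Q\succ0$. If $\mathcal I_{\rm io}\succ0$ for $R=0$, then for all sufficiently small $R\succeq0$ the benchmark is regular and $\Delta\succ0$.*

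*Proof.* For $R=0$, the unique optimal input is $D^{-1}(y_t^{\rm ref}-C\hat x_t)$. Hence $m_t(\vartheta)=y^{\rm ref}_t$ for $\vartheta$ near $\theta$, so $M_t=0$ and $\Delta=\mathcal I_{\rm io}$. Both matrices in Proposition 2(i) equal $A-BD^{-1}C$.

The Hessian of the MPC problem is invertible at $R=0$, so the gain and offset are smooth in $(\vartheta,R)$. The matrix $\Delta$ is a steady-state second moment of a stable linear system whose coefficients are continuous in $R$. It is therefore continuous in $R$. ∎

**Corollary 7.1 (Unknown Noise Level).** *If $h^{\mathsf T}\mathcal I_{\rm io}h=0$ and $h^{\mathsf T}\mathcal Jh>0$, then $c^*\le h^{\mathsf T}V^{-1}h/h^{\mathsf T}\mathcal Jh<\infty$. The first condition holds for every direction $h$ that changes only $S$.*

*Proof.* The cross terms vanish by Cauchy–Schwarz, so $h^{\mathsf T}\Delta h=-h^{\mathsf T}\mathcal Jh$. ∎

Scaling the process and measurement noise variances together changes only $S$. If this scale is unknown and moves the predicted output through an active constraint tightening, then $c^*$ is finite.

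*Remark 1 (Noise Variances).* Algorithm 1 never evaluates the function $S(\cdot)$ outside the benchmark. If the benchmark does not use $S$, then Theorem 6 also covers an arbitrary unknown $S$ that is not part of $\theta$.

*Remark 2 (Scope).* Unlike in [1], the coupled loops are driven by slightly different noise realizations. Nothing is asserted on the exceptional event, so we make no claim about expected costs. We have not verified Assumption 1 for the full algorithm of [1], which interpolates its initial condition and reallocates risk online.

## IV. Case Study

Consider $y_t=ay_{t-1}+u_t+e_t$ with $e_t\sim\mathcal N(0,s^2)$, which is (1) with $\hat x_t=y_{t-1}$. The benchmark applies LQR feedback, with output-to-input weight ratio $q>0$, around a setpoint $\bar y$. Then $m_t=\bar y+f(y_{t-1}-\bar y)$, where the pole $f\in(-1,1)$ solves $a(1+f^2)=f(1+a^2+q)$. Proposition 2(i) and Theorem 7(c) apply.

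Implicit differentiation gives

$$f':=\frac{df}{da}=\frac{1+f^2-2af}{1+a^2+q-2af}.$$

The number $af$ is the smaller root of $x^2-(1+a^2+q)x+a^2$. Evaluating this polynomial at $1$ and $a^2$ shows that $0\le af<1$ and $|f|\le|a|$. The denominator of $f'$ minus its numerator is $a^2+q-f^2>0$. Their sum is $(a-f)^2+q+2(1-af)>0$. Hence $|f'|<1$.

*1) Unknown pole, no constraint.* With $\theta=a$ and $\bar y=0$, we have $\Psi_t=y_{t-1}$ and $M_t=f'y_{t-1}$. Therefore $\Delta=(1-f'^2)/(1-f^2)>0$. Infinite-horizon equivalence is attainable for every $a$ and $q$, even if $s$ is unknown.

*2) Unknown pole, active chance constraint.* Let $s$ be known. Suppose that the steady-state constraint on $y_t\le y_{\max}$ is active, so that $\bar y=y_{\max}-zs/\sqrt{1-f^2}$ with Gaussian quantile $z>0$. Now $M_t=f'(y_{t-1}-\bar y)+(1-f)\partial_a\bar y$, and

$$\Delta=\frac{\bar y^2}{s^2}+\frac{1-f'^2}{1-f^2}-\frac{z^2f^2f'^2}{(1-f)(1+f)^3}.$$

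Either sign can occur. If $\bar y=0$ and $0<|a|<1$, then $\Delta<0$ for small $q$, because $f\to a$ and $f'\to1$. Yet $\mathcal I_{\rm io}>0$, so closed-loop identifiability does not suffice for infinite-horizon equivalence.

*3) Unknown noise level, active chance constraint.* Let $a$ be known and $\theta=s$. Then $\Psi_t=0$, $M_t=-z(1-f)/\sqrt{1-f^2}$ and $V=s^2/2$, which gives

$$c^*=\frac{2(1+f)}{z^2(1-f)}.$$

For $a=0.9$, $q=1$ and a 5% risk ($z\approx1.645$), we obtain $f\approx0.362$ and $f'\approx0.222$. Case 2 then has $\Delta>1.08$, so equivalence can last forever. Case 3 has $c^*\approx1.58$.

## V. Conclusions

For linear Gaussian plants and regular benchmarks, one information balance determines how long noisy data can support output equivalence. A positive balance sustains it indefinitely. A negative direction exhausts the offline information after $c^*T$ steps.

The boundary cases remain open: $c=c^*$, and the infinite horizon with singular $\Delta\succeq0$. Other open directions are finite-sample bounds, non-Gaussian noise, and an implementation that does not reprocess the stored outputs.

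## Appendix A. Proof of Proposition 2

Case (i) has a single piece and no switching surfaces, so we treat both cases together. Choose a norm in which all matrices $\bar A+\bar BK_j$ have norm at most $\lambda_1<1$ for $\vartheta$ near $\theta$.

A continuous selection of finitely many smooth maps is locally Lipschitz with the largest of their constants. Thus the state update in (3) is a $\lambda_1$-contraction in $x$. It is also Lipschitz in $\vartheta$, with constant $\mathsf C(1+|x|+|y_t|)$.

Define $\dot x_t(\vartheta)$ and $\dot\pi_t(\vartheta)$ by differentiating (3) with the active pieces held fixed. For $\lambda_2\in(\lambda_1,1)$, put

$$Z_t=\mathsf C\Big(1+\sum_{s<t}\lambda_2^{t-s}|y_s|\Big),\qquad\text{so that}\quad Z_s\le\lambda_2^{s-t}Z_t\ \ (s\le t).$$

Summing the contracting recursions bounds $|\hat x_t(\vartheta)|$, $|\dot x_t(\vartheta)|$ and $|\hat x_t(\vartheta)-\hat x_t|/\delta$ by a multiple of $Z_t$. This gives the first line of Assumption 1(a). All moments of $Z_t$ are bounded.

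Let $E_s$ be the event that $\min_i|\ell_i(\theta,\hat x_s)|\le\mathsf C\delta Z_s$. Outside $E_s$, the same piece is active at time $s$ for all $|\vartheta-\theta|\le\delta$. Subtract the recursions at $\vartheta$ and at $\theta$. Both

$$\dot x_s(\vartheta)-\dot x_s\qquad\text{and}\qquad\delta^{-1}\big(\hat x_s(\vartheta)-\hat x_s-\dot x_s\cdot(\vartheta-\theta)\big)$$

then obey $\lambda_1$-contracting recursions with forcing at most $\mathsf CZ_{s+1}(\delta+\mathbf 1_{E_s})$. The second line of Assumption 1(a) follows, with

$$\omega_t(\delta)=\mathsf CZ_t\sum_{s\le t}(\lambda_1/\lambda_2)^{t-s}(\delta+\mathbf 1_{E_s}).$$

For small $\delta$, the event $E_0$ is empty. For $s\ge1$, the variable $\ell_i(\theta,\hat x_s)$ is conditionally Gaussian with variance $g_i^{\mathsf T}LSL^{\mathsf T}g_i>0$. Splitting on $\{Z_s>\delta^{-1/2}\}$ gives $\mathbb Q_\theta(E_s)\le\mathsf C\delta^{1/2}$. Cauchy–Schwarz now yields Assumption 1(b) with $\alpha=1/4$.

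Finally, $\Psi_t$ and $\Gamma_t$ are geometrically weighted sums over the past of $(\hat x_s,e_s)$. Truncating these sums at depth $k$ causes an error whose limiting time-averaged square is geometrically small in $k$. The truncated sums obey the strong law. In case (i) this follows from linear stability and periodicity. In case (ii) it is the ergodic theorem for positive Harris chains [22, Ch. 17], applied to finite windows. Letting $k\to\infty$ proves Assumption 1(c). ∎

## Appendix B. Preliminary Bounds and Proof of Proposition 5

### A. Preliminary Bounds

Replace $Z_t$ by $\mathsf C\sum_{j\le t}\lambda^jZ_{t-j}$, and then replace $\omega_t(\delta)$ by $\mathsf C(\delta Z_t+\sum_{j\le t}\lambda^j\omega_{t-j}(\delta))$. Assumption 1 remains true. Taylor's formula for $G_j$ and $F_j$ shows that, for $|\vartheta-\theta|\le\delta$ with $\delta$ small,

$$\begin{gathered}|m_t(\vartheta)|,\ |\Psi_t(\vartheta)|,\ |\Gamma_t(\vartheta)|\le Z_t,\qquad|m_t(\vartheta)-m_t|\le\delta Z_t,\\ |\Psi_t(\vartheta)-\Psi_t|+|\Gamma_t(\vartheta)-\Gamma_t|\le\omega_t(\delta),\qquad|m_t(\vartheta)-m_t-M_t\cdot(\vartheta-\theta)|\le\delta\,\omega_t(\delta).\end{gathered}\tag{7}$$

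Put $r_t:=y_t-m_t(\theta)$. Under $\mathbb Q_\theta$, the $r_t$ are i.i.d. $\mathcal N(0,S)$. Under any data-driven controller, (2) gives

$$r_t=d_t+e_t,\qquad d_t:=\sum_{j=0}^tG_j\tilde u_{t-j}.\tag{8}$$

### B. Proof of Proposition 5

Suppose that equivalence holds. Then limits in probability of output statistics are the same under $\mathbb P_\theta$ and $\mathbb Q_\theta$. Consider

$$X_T=T^{-1/2}\sum_{t<\lfloor cT\rfloor}\Gamma_t^{\mathsf T}S^{-1}r_t.$$

Under $\mathbb Q_\theta$, the martingale central limit theorem gives the limit $\mathcal N(0,c\mathcal J)$. Under $\mathbb P_\theta$, (8) and Assumption 1 give

$$X_T=T^{-1/2}\sum_{t<\lfloor cT\rfloor}\Gamma_t^{\mathsf T}S^{-1}e_t+c\mathcal J\sqrt T(\hat\theta^{\rm d}-\theta)+o_P(1).$$

The first term tends to $\mathcal N(0,c\mathcal J)$. The same argument applies conditionally on any events of the record whose probabilities are bounded away from zero, so the two terms are asymptotically independent. The limit law therefore has variance $c\mathcal J+c^2\mathcal JV\mathcal J\neq c\mathcal J$, contradicting (4). ∎

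## Appendix C. Proof of Theorem 6

We construct an auxiliary law whose output marginal is exactly $\mathbb Q_\theta$, and show that it is close to $\mathbb P_\theta$.

Throughout, $T$ is large and $t<H$. Write $n=n_t=T+t$ and $\gamma=\alpha/6$. For a small $\beta\in(0,1/10]$, put

$$R_t=n^{-1/2+\beta},\qquad\omega_t=\omega_t(R_t),\qquad\varphi_t=\omega_t+n^{-\gamma}.$$

Under $\mathbb Q_\theta$, we have $\|\omega_t\|_{L^2}\le\mathsf Cn^{-\alpha/5}$ and $\|\varphi_t\|_{L^2}\le\mathsf Cn^{-\gamma}$.

The notation $X\lesssim Y$ means $X\le\mathsf Cn^{k\beta}Y$ for an absolute constant $k$. Only finitely many values of $k$ occur, and we choose $\beta$ so that $k\beta<\gamma/2$ for all of them.

### A. Typical Output Paths

Define

$$\Delta_t=\Psi_t^{\mathsf T}S^{-1}\Psi_t-M_t^{\mathsf T}S^{-1}M_t,\qquad W_t=T(V+\rho I)^{-1}+\sum_{s<t}(\Delta_s-\rho I).$$

Both $W_t$ and $W_{t+1}$ are functions of $y_{[0,t)}$. Let $\sigma$ be the first $t$ at which one of the following conditions fails:

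$$\mu nI\preceq W_t\preceq\mu^{-1}nI,\quad Z_t\le n^\beta,\quad\Big|\sum_{s<t}(r_sr_s^{\mathsf T}-S)\Big|\le n^{1/2+\beta},\quad\sum_{s<t}\omega_s\le n^{1-\gamma}.\tag{9}$$

**Claim 6.1.** *For small enough $\mu>0$, $\mathbb Q_\theta(\sigma<H)\to0$.*

*Proof.* By the hypothesis of the theorem and convexity, the eigenvalues of

$$n^{-1}\big[T(V+\rho I)^{-1}+t(\Delta-\rho I)\big]$$

lie in a fixed compact subset of $(0,\infty)$ for $t\le H$. By Assumption 1(c), $\sup_tn_t^{-1}|\sum_{s<t}(\Delta_s-\Delta)|\to0$ almost surely as $T\to\infty$. This handles the first condition.

The second and third conditions follow from Markov's inequality with high moments and a union bound. The fourth fails somewhere in the block $2^iT\le n<2^{i+1}T$ with probability at most $\mathsf C(2^iT)^{\gamma-\alpha/5}$. The sum over $i\ge0$ tends to zero. ♦

### B. The Auxiliary Law

All variables of the algorithm are functions of $(\hat\theta_0,\hat V,\hat S_0)$ and the pairs $(y_t,\zeta_t)$, $t\ge0$. In this appendix we restrict $\mathbb P_\theta$ to these variables. Let $\mathcal F_t$ be generated by the initial triple and the pairs before time $t$. Given $\mathcal F_t$, under $\mathbb P_\theta$,

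$$r_t\sim\mathcal N(d_t,S),\qquad\zeta_t\sim\mathcal N(0,I),\qquad\text{independently}.\tag{10}$$

Put $\varepsilon_t=\hat\theta_t-\theta$, $P_t=W_t^{-1}$ and $\Lambda_t=P_t\Gamma_t^{\mathsf T}S^{-1}$. Starting from $\xi_0=\varepsilon_0$, define for $t<\sigma$

$$\begin{aligned}\delta_t&=\varepsilon_t-\xi_t,\qquad b_t=-\rho^{-1/2}W_t\Big(\Lambda_tM_t+\frac{I}{n+1}\Big)\delta_t,\\ \xi_{t+1}&=(I+\Lambda_tM_t)(\xi_t-\Lambda_tr_t)+\sqrt\rho\,P_t(\zeta_t-b_t).\end{aligned}\tag{11}$$

Define $\Xi_t$ by

$$P_{t+1}=(I+\Lambda_tM_t)(P_t-\Lambda_tS\Lambda_t^{\mathsf T})(I+\Lambda_tM_t)^{\mathsf T}+\rho P_t\Xi_tP_t.\tag{12}$$

Since $\Psi_t=M_t-\Gamma_t$, we have

$$\Gamma_t^{\mathsf T}S^{-1}M_t+M_t^{\mathsf T}S^{-1}\Gamma_t-\Gamma_t^{\mathsf T}S^{-1}\Gamma_t=-\Delta_t.$$

Up to errors $\lesssim n^{-3}$, the first term on the right of (12) is therefore $P_t-P_t\Delta_tP_t$. To the same accuracy, the left side is $P_t-P_t(\Delta_t-\rho I)P_t$. Thus, for $t<\sigma$,

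$$|\Xi_t-I|\lesssim n^{-1},\qquad|\Gamma_tP_t\Gamma_t^{\mathsf T}|\lesssim n^{-1}.\tag{13}$$

Define $\tilde{\mathbb P}$ as follows. Draw $\hat\theta_0\sim\mathcal N(\theta,P_0)$, and draw $(\hat V,\hat S_0)$ from its conditional law given $\hat\theta_0$ under $\mathbb P_\theta$. For $t<\sigma$, given $\mathcal F_t$, let

$$r_t\sim\mathcal N(\Gamma_t\xi_t,\ S-\Gamma_tP_t\Gamma_t^{\mathsf T}),\qquad\zeta_t\sim\mathcal N(b_t,\Xi_t),\qquad\text{independently}.\tag{14}$$

Both variances are positive definite by (13). For $t\ge\sigma$, use $\mathcal N(0,S)$ and $\mathcal N(0,I)$ instead.

**Claim 6.2.** *Under $\tilde{\mathbb P}$, the outputs have law $\mathbb Q_\theta$. On $\{t\le\sigma\}$, the law of $\xi_t$ given $y_{[0,t)}$ is $\mathcal N(0,P_t)$.*

*Proof.* The second statement holds at $t=0$. Assume it at $t$, and condition on a path $y_{[0,t)}$ with $t<\sigma$. By (14), the triple $(\xi_t,r_t,\zeta_t-b_t)$ is centered Gaussian. Its last component is independent of the other two, and

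$$\operatorname{Var}(r_t)=S,\qquad\operatorname{Cov}(\xi_t,r_t)=P_t\Gamma_t^{\mathsf T}=\Lambda_tS.$$

Hence $\xi_t-\Lambda_tr_t$ is independent of $r_t$ and has variance $P_t-\Lambda_tS\Lambda_t^{\mathsf T}$. By (11) and (12), $\xi_{t+1}$ is independent of $r_t$ and has variance $P_{t+1}$. This completes the induction.

We have also shown that $r_t\sim\mathcal N(0,S)$ given the past outputs for $t<\sigma$. For $t\ge\sigma$ this holds by definition, which proves the first statement. ♦

The two initial laws are close. By Assumption 4(a), the $\mathbb P_\theta$-density of $\sqrt T\varepsilon_0$ converges pointwise to that of $\mathcal N(0,V+\rho I)$, because the Gaussian smoothing kernel is bounded and continuous. By Scheffé's lemma, the total variation distance $\eta_T$ between the initial laws tends to zero.

### C. The Algorithm Follows the Auxiliary Error

Set $\tau=0$ if $|\hat V-V|+|\hat S_0-S|>R_0$. Otherwise, let $\tau$ be the first $t$ at which $t=\sigma$, or $|\xi_t|>R_t/2$, or $|\delta_t|>R_t/2$. From here on, $L^2$ norms refer to $\tilde{\mathbb P}$.

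**Claim 6.3.** *The algorithm does not abort before $\tau\wedge H$. Moreover, $\tilde{\mathbb P}(\tau<H)\to0$ and $\|\mathbf 1_{t<\tau}\delta_t\|_{L^2}\lesssim n^{-1/2-\gamma}$.*

*Proof.* Let $t<\tau$, and assume inductively that there has been no earlier abort. Then $|\varepsilon_s|\le R_s$ for $s\le t$, so $\hat\theta_s\in\Theta$. For $s<t$, (7) gives $|\hat r_s-r_s|\le Z_sR_s$ and $|r_s|\le Z_s+Z_{s+1}$.

Since $n\hat S_t=T\hat S_0+\sum_{s<t}\hat r_s\hat r_s^{\mathsf T}$, the bounds (9) yield $|\hat S_t-S|\lesssim n^{-1/2}$. Using (7) and (9) again,

$$|\hat W_t-W_t|\lesssim T^{1/2}+\sum_{s<t}(\omega_s+n_s^{-1/2})\lesssim n^{1-\gamma}.$$

So $\hat S_t$ and $\hat W_t$ are positive definite, and there is no abort at time $t$. With $\hat P_t=\hat W_t^{-1}$ and $\hat\Lambda_t=\hat P_t\hat\Gamma_t^{\mathsf T}\hat S_t^{-1}$, we obtain

$$|\hat P_t-P_t|\lesssim n^{-1-\gamma},\qquad|\hat\Lambda_t|\lesssim n^{-1},\qquad|\hat\Lambda_t-\Lambda_t|\lesssim n^{-1}\varphi_t.\tag{15}$$

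By (7), $\hat r_t=r_t-M_t\varepsilon_t-\nu_t$ with $|\nu_t|\le R_t\omega_t$. Subtract (11) from (6). The choice of $b_t$ gives the exact identity

$$(n+1)\delta_{t+1}=n\delta_t+(n+1)\chi_t,\tag{16}$$

where

$$\chi_t=(\hat\Lambda_t-\Lambda_t)M_t\varepsilon_t+\hat\Lambda_t\nu_t+(\Lambda_t-\hat\Lambda_t+\Lambda_tM_t\Lambda_t)r_t+\sqrt\rho\,(\hat P_t-P_t)\zeta_t.$$

For $t<\tau$, both conditional means in (14) are $\lesssim n^{-1/2}$. By (15), the conditional mean of $\chi_t$ is thus $\lesssim n^{-3/2}\varphi_t$, and its conditional standard deviation is $\lesssim n^{-1}\varphi_t$. By Claim 6.2, the $L^2$ bound on $\varphi_t$ holds under $\tilde{\mathbb P}$.

Sum (16) from $\delta_0=0$. Apply Minkowski's inequality to the conditional means and Doob's inequality to the martingale part. For $N\ge T$, this gives

$$\Big\|\max_{t\le\tau\wedge H,\ n_t\le N}n_t|\delta_t|\Big\|_{L^2}\le\mathsf CN^{1/2-\gamma+k\beta}.\tag{17}$$

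This proves the stated $L^2$ bound. Chebyshev's inequality on dyadic blocks also shows that $|\delta_t|>R_t/2$ for some $t\le\tau\wedge H$ with probability at most $\mathsf C\sum_{i\ge0}(2^iT)^{-\gamma}$.

By Claim 6.2 and (9), the probability that $|\xi_t|>R_t/2$ for some $t<\sigma\wedge H$ is at most $\mathsf C\sum_t\exp(-n_t^{2\beta}/\mathsf C)$. Both bounds tend to zero. The event $\{\sigma<H\}$ is handled by Claims 6.1 and 6.2. Inaccurate initial estimates have vanishing probability by Assumption 4(a) and $\eta_T\to0$. ♦

### D. Comparison of the Two Laws

Let $\mathrm{KL}_t$ be the relative entropy of the transition (14) with respect to (10). Consider the intermediate law that starts as $\tilde{\mathbb P}$, uses (14) before $\tau$, and uses (10) from $\tau$ onward. It is within $\tilde{\mathbb P}(\tau<H)$ of $\tilde{\mathbb P}$. The entropy chain rule and Pinsker's inequality therefore give

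$$\|\mathbb P_\theta-\tilde{\mathbb P}\|_H\le\eta_T+\tilde{\mathbb P}(\tau<H)+\Big(\tfrac12\,\tilde{\mathbb E}\sum_{t<\tau\wedge H}\mathrm{KL}_t\Big)^{1/2}.\tag{18}$$

For $H=\infty$, take the supremum over finite horizons.

By the Gaussian entropy formula and (13), for $t<\tau$,

$$\mathrm{KL}_t\lesssim|d_t-\Gamma_t\xi_t|^2+|b_t|^2+n^{-2},\qquad|b_t|\lesssim|\delta_t|.$$

From (8),

$$d_t-\Gamma_t\xi_t=\Gamma_t\delta_t+\sum_{s\le t}G_{t-s}\Big[\big(\pi_s(\hat\theta_s)-\pi_s-\dot\pi_s\varepsilon_s\big)+\dot\pi_s\cdot(\varepsilon_s-\varepsilon_t)\Big].$$

The first term in the bracket is at most $R_s\omega_s$. By (6), (14) and (15), we have $\|\mathbf 1_{t<\tau}(\varepsilon_t-\varepsilon_s)\|_{L^2}\lesssim(t-s)/n_s$. Since $|G_j|\le\mathsf C\lambda^j$ and $n_t/n_s\le1+t-s$, Claim 6.3 yields

$$\|\mathbf 1_{t<\tau}(d_t-\Gamma_t\xi_t)\|_{L^2}\lesssim n^{-1/2-\gamma}.$$

The entropy sum in (18) is thus at most $\mathsf C\sum_{n\ge T}n^{-1-\gamma}\le\mathsf CT^{-\gamma}$. The right side of (18) tends to zero, and Claim 6.2 gives $\|\mathbb P^y_\theta-\mathbb Q_\theta\|_H\to0$.

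It also follows that $\mathbb P_\theta(\tau\ge H)\to1$. On this event, $|\tilde u_t|\le Z_tR_t\le n^{-1/2+2\beta}$ for all $t<H$, which gives the second limit in (4). Choosing $2\beta\le\epsilon$ and maximally coupling the two output laws proves the last assertion. ∎

## Appendix D. Proof of Theorem 7

### A. Preliminary Results

Taking marginals cannot decrease affinity. Moreover, by Cauchy–Schwarz, if $\|P-Q\|\le\eta$ and $\|P'-Q'\|\le\eta$, then

$$|\operatorname{Aff}(P,P')-\operatorname{Aff}(Q,Q')|\le2\sqrt{2\eta}.\tag{19}$$

**Claim 7.1.** *Let $P,P'$ be laws of a finite random sequence whose successive conditional laws have positive affinities. Let $\Omega$ be the product of these affinities along the path. For $x\in(0,1]$,*

$$x-\sqrt{P(\Omega<x)}\le\operatorname{Aff}(P,P')\le x+\sqrt{P(\Omega>x)}.$$

*Proof.* Let $U_t$ be the square root of the likelihood ratio after $t$ steps, with final value $U$. Let $\Omega_t$ be the partial product, which is predictable and nonincreasing, with $\Omega_0=1$. Under $P$, the ratio $U_t/\Omega_t$ is a martingale of mean one, and $U_t^2$ is a supermartingale.

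Splitting $\operatorname{Aff}(P,P')=\mathbb EU$ on $\{\Omega\le x\}$ and using Cauchy–Schwarz gives the upper bound. For the lower bound, let $\tau$ be the last index with $\Omega_\tau\ge x$. By predictability it is a stopping time, and

$$x=x\,\mathbb E[U_\tau/\Omega_\tau]\le\mathbb EU_\tau\le\mathbb EU+\sqrt{P(\Omega<x)}.\qquad♦$$

**Claim 7.2.** *Given countably many Borel sets in $\mathbb R^d$, almost every $\theta$ has the following property. If one of the sets contains $\theta$, then for every rational vector $h$ it contains $\theta+h/\sqrt N$ for infinitely many integers $N$.*

*Proof.* It suffices to treat one bounded set $E$ and one $h$. By continuity of translation in $L^1$, the measure of $E\cap(E-h/\sqrt N)$ tends to that of $E$. By the reverse Fatou lemma, the upper limit of these sets has full measure in $E$. ♦

We now compare $\theta$ with $\theta_N=\theta+h/\sqrt N$ over $H=\lfloor cN\rfloor$ online steps. Put $S'=S(\theta_N)$ and $\bar S=(S+S')/2$. Two Gaussian transitions with variances $S,S'$ and mean difference $v_t$ have affinity

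$$\frac{(\det S\det S')^{1/4}}{(\det\bar S)^{1/2}}\exp\Big(-\tfrac18\|v_t\|^2_{\bar S^{-1}}\Big).$$

The $H$-th power of the determinant factor tends to $\varkappa:=\exp(-c\operatorname{tr}[(S^{-1}\partial_hS)^2]/16)>0$.

For the benchmark, (7) gives $|\sqrt Nv_t-M_th|\le|h|\,\omega_t(|h|/\sqrt N)$. The product of the online affinities therefore tends in $\mathbb Q_\theta$-probability to

$$\varkappa\exp(-c\,h^{\mathsf T}\mathcal I_{\rm o}h/8).\tag{20}$$

For the data-driven loop, the input is the same function of the history under both parameters. Hence (2) gives

$$|\sqrt Nv_t-\Psi_th|\le\mathsf C\Big(N^{-1/2}Z_t+\sum_{j\le t}\lambda^j|\tilde u_{t-j}|\Big).$$

For large $N$, the product of the online affinities is thus arbitrarily close to

$$\varkappa\exp(-c\,h^{\mathsf T}\mathcal I_{\rm io}h/8)\tag{21}$$

whenever the following three quantities are sufficiently small:

$$\Big|\frac1N\sum_{t<H}\|\Psi_th\|^2_{S^{-1}}-c\,h^{\mathsf T}\mathcal I_{\rm io}h\Big|,\qquad\frac1{N^2}\sum_{t<H}Z_t^2,\qquad\frac1N\sum_{t<H}|\tilde u_t|^2.\tag{22}$$

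The first two depend only on the outputs, and they tend to zero in $\mathbb Q_\theta$-probability.

### B. Proof of Part (a)

Apply Claim 7.2 to the sets

$$\big\{\vartheta:\ \|\mathbb P^y_\vartheta-\mathbb Q_\vartheta\|_{\lfloor cT\rfloor}<\eta\text{ for all }T\ge T_0\big\},$$

indexed by rational $\eta>0$ and integers $T_0$. They are Borel, since total variation is a supremum over a countable algebra.

Suppose that equivalence holds at a nonexceptional $\theta$ satisfying the hypotheses. Since $c>c^*$, there is a rational $h$ with

$$v_1:=h^{\mathsf T}(V^{-1}+c\,\mathcal I_{\rm io})h<v_2:=c\,h^{\mathsf T}\mathcal I_{\rm o}h.$$

Take $N=T$. By (4), all quantities in (22) tend to zero in $\mathbb P_\theta$-probability. Apply Claim 7.1, with the record and the seed as the first step. Assumption 4(b), (20) and (21) give, over this horizon,

$$\operatorname{Aff}(\mathbb P_\theta,\mathbb P_{\theta_T})\to\varkappa e^{-v_1/8},\qquad\operatorname{Aff}(\mathbb Q_\theta,\mathbb Q_{\theta_T})\to\varkappa e^{-v_2/8}.$$

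For each rational $\eta>0$, there are infinitely many $T$ for which the output distance is below $\eta$ at both $\theta$ and $\theta_T$. Taking output marginals and using (19) yields

$$\varkappa e^{-v_1/8}\le\varkappa e^{-v_2/8}+2\sqrt{2\eta}.$$

This is false for small $\eta$.

### C. Proof of Part (b)

Fix a countable algebra of finite-time output events that generates all output events. For $E$ in this algebra, choose $t_0$ such that $E$ depends only on $y_{[0,t_0)}$. When $\mathbb P_\vartheta(E)>0$, put $\mathbb P^E_\vartheta=\mathbb P_\vartheta(\cdot\mid E)$. Let $\mathbb Q^{E,t_0}_\vartheta$ draw $y_{[0,t_0)}$ from $\mathbb P^E_\vartheta$ and continue with the benchmark transitions.

Apply Claim 7.2 to the countably many Borel sets

$$\big\{\vartheta:\ \mathbb P_\vartheta(E)>0,\ \ \|(\mathbb P^E_\vartheta)^y-\mathbb Q^{E,t_0}_\vartheta\|_\infty<\eta\big\},\tag{23}$$

with $\eta>0$ rational. Let $\theta$ be nonexceptional and satisfy the hypotheses, and suppose that the two laws are not singular. Fix a rational $h$ with $h^{\mathsf T}\Delta h<0$.

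We first show that, for every $\eta$, some set (23) contains $\theta$. Finite-horizon output laws have positive densities. Let $X_t$ be the density of $\mathbb P^y_\theta$ with respect to $\mathbb Q_\theta$ on $y_{[0,t)}$. Then $X_t\to X_\infty$ almost surely under $\mathbb Q_\theta$, and

$$\mathbb P^y_\theta=X_\infty\mathbb Q_\theta+\mathbb P^{\rm s},$$

where $\mathbb P^{\rm s}$ is singular to $\mathbb Q_\theta$. The distance in (23) at $\theta$ equals

$$\frac{\mathbb P^{\rm s}(E)+\mathbb E_{\mathbb Q_\theta}[\mathbf 1_E(X_\infty-X_{t_0})^+]}{\mathbb P_\theta(E)}.$$

By nonsingularity, some output event has positive $\mathbb P^y_\theta$-measure and zero $\mathbb P^{\rm s}$-measure. Approximating it from the algebra gives an $E$ with $\mathbb P^{\rm s}(E)<\eta\,\mathbb P_\theta(E)/2$. The remaining term tends to zero as $t_0\to\infty$, by dominated convergence. Fix $E$ and $t_0$ for which the distance is below $\eta$.

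Now apply Claim 7.1 with $c=1$, taking the entire conditioned history before $t_0$ as the first step. The affinity of that step tends to one, by continuity of the record law and of the Gaussian transitions. Conditioning on $E$ does not change later transitions.

Since $\mathbb Q^{E,t_0}_\theta\ll\mathbb Q_\theta$, the limit (20) holds under $\mathbb Q^{E,t_0}_\theta$, and the first two quantities in (22) vanish in probability under that law. Under $\mathbb P^E_\theta$, all three are therefore arbitrarily small outside an event of probability at most $\eta+o(1)$. Over horizon $N$, we conclude that

$$\liminf_N\operatorname{Aff}(\mathbb P^E_\theta,\mathbb P^E_{\theta_N})\ge\varkappa e^{-h^{\mathsf T}\mathcal I_{\rm io}h/8}-\sqrt\eta,\qquad\operatorname{Aff}(\mathbb Q^{E,t_0}_\theta,\mathbb Q^{E,t_0}_{\theta_N})\to\varkappa e^{-h^{\mathsf T}\mathcal I_{\rm o}h/8}.$$

The set (23) contains $\theta_N$ for infinitely many $N$. Taking output marginals and using (19) gives

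$$\varkappa\Big(e^{-h^{\mathsf T}\mathcal I_{\rm io}h/8}-e^{-h^{\mathsf T}\mathcal I_{\rm o}h/8}\Big)\le\sqrt\eta+2\sqrt{2\eta}.$$

The left side is positive and does not depend on $\eta$, a contradiction.

### D. Proof of Part (c)

The input conditions were used only to make the third quantity in (22) small. Under the stated hypothesis, the filter $\tilde u\mapsto d$ in (8) has a stable causal inverse. Hence $\sum_{t<H}|\tilde u_t|^2\le\mathsf C\sum_{t<H}|d_t|^2$.

The variable $\exp\big(-\frac12\sum_{t<H}d_t^{\mathsf T}S^{-1}e_t-\frac18\sum_{t<H}\|d_t\|^2_{S^{-1}}\big)$ has mean one under $\mathbb P_\theta$. Markov's inequality and $r_t=d_t+e_t$ then give

$$\frac12\sum_{t<H}\|d_t\|^2_{S^{-1}}\le\sum_{t<H}\big(\|r_t\|^2_{S^{-1}}-p\big)-\sum_{t<H}\big(\|e_t\|^2_{S^{-1}}-p\big)+O_P(1).$$

The last two terms are $o_P(N)$ under $\mathbb P_\theta$, and so also under $\mathbb P^E_\theta$ in part (b). The first term on the right depends only on the outputs and is $o_P(N)$ under $\mathbb Q_\theta$. It transfers in the same way as the first two quantities in (22), and both arguments apply unchanged. ∎
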